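# On the Stability of Higher-Order Sheaf Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expressivity theorems for sheaf diffusion exhibit one sheaf whose diffusion limit separates given classes. A learned sheaf is only approximately right, so we ask when an *open set* of sheaves separates them. For node classification on a connected graph with a cycle, none does. In higher order, functoriality can protect harmonic cochains from perturbation, and we determine the exact price of this stability for edge classification on triangulated surfaces. With stalks $\mathbb R^d$ and $f$ channels, the least feature dimension $df$ that stably solves a two-class task is $\max(1,-\chi)$, whatever the task. With one channel, the least width that stably solves all tasks is $2$ when $\chi\ge-1$, and jumps to one less than the number of edges when $\chi\le-2$. The obstruction disappears in order $k$ on closed manifolds of dimension at least $\max(3,2k+1)$. Width two also suffices in orders $k\ge2$ on suitably connected contractible complexes, where vector bundles have no nonzero harmonic cochains.

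**Contents**

1. Introduction
2. Motivation: Fragile and Protected Sheaves
3. Stable Separation: Definitions and Tools
4. How Expensive is Stability?
5. How Powerful is Stable Sheaf Diffusion?
6. Conclusion

## 1 Introduction

A learned sheaf is never exactly the intended one. Diffusion with a sheaf Laplacian [9] projects features onto its kernel, and Bodnar et al. [2] showed that a well-chosen kernel separates any node classes on a connected graph. Hume and Liò [10] carried this program to features on $k$-simplices. They showed that discrete vector bundles fail on contractible complexes when $k>0$, turned to more general sheaves, and proposed architectures that fix every stalk to be $\mathbb R^d$ and learn the restriction maps. But a kernel can vanish under an arbitrarily small change of those maps. When does expressivity survive a small error in the sheaf?

The closest earlier work concerns graphs. Nontrivial holonomy destroys global sections [2], and training does produce holonomy [8]. Dong et al. [4] compare spaces of global sections using the index $d\chi$. Dönmez et al. [5] study learned sheaves as quiver representations. Their notion of stability is King's, which concerns subrepresentations. We know of no earlier result on separation by an open set of sheaves. The question has a different character in the setting of [10], because restriction maps on a complex must commute, and this limits the possible errors.

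We prove the following.

- **Lower bounds.** On any complex, a sheaf that separates stably cannot have a large harmonic space (Theorems 4.1 and 4.2).
- **An exact answer on surfaces.** Every two-class edge task has stable feature dimension $\max(1,-\chi)$. With one channel there is a sharp threshold at $\chi=-1$ (Theorem 5.1). Without stability, feature dimension two suffices for two classes on every surface.
- **Stable expressivity in every order.** On closed manifolds of dimension at least $\max(3,2k+1)$, scalar stalks stably solve all two-class tasks, regardless of topology (Theorem 5.2). For $k\ge2$ we also give a bound in terms of a Betti number, which covers suitably connected contractible complexes (Theorem 5.3).

Section 2 gives three examples. Section 3 turns sheaves with persistent cohomology into classifiers. Section 4 proves the lower bounds, and Section 5 constructs sheaves that attain them.

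**Notation and Convention.** Throughout, $X$ is a finite simplicial complex with Euler characteristic $\chi$ and real Betti numbers $b_j$. Manifolds are combinatorial and connected, and surfaces may have boundary. A *sheaf of width $d$* assigns the Euclidean space $\mathbb R^d$ to every simplex and a matrix $F(\sigma\le\tau)$ to every face relation, functorially. Its coboundary is
$$(\delta x)_\tau=\sum_\sigma[\tau:\sigma]\,F(\sigma\le\tau)\,x_\sigma .$$
We fix an order $k$. Diffusion with the unnormalized Laplacian $\Delta^k=\delta^\top\delta+\delta\delta^\top$ converges to the orthogonal projection onto its kernel.

| Notation | Description |
|---|---|
| $X_j$, $m$ | The set of $j$-simplices; the number of $k$-simplices |
| $S^-$, $S^+$ | The $(j-1)$- and $(j+1)$-simplices incident to a member of $S\subset X_j$ |
| $\mathrm{Sh}_d(X)$ | Sheaves of width $d$, topologized by their matrix entries |
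| $Z$, $B$ | $\ker\delta^k$ and $\operatorname{im}\delta^{k-1}$ |
| $\mathcal H(F)$, $\beta(F)$ | $\ker\Delta^k=Z\cap B^\perp\cong H^k(X;F)$, and its dimension |
| $C_S$ | The $k$-cochains supported in $S\subset X_k$ |

## 2 Motivation: Fragile and Protected Sheaves

**Example 2.1 (Graphs are fragile).** Let $X$ be a connected graph with a cycle, and let $k=0$. Functoriality imposes no condition, so any sheaf of width $d$ can be perturbed to have invertible restriction maps. Slightly rescaling one map on the cycle then ensures that its holonomy does not have eigenvalue $1$. A global section is fixed by holonomy (compare [2, Proposition 4]), so the perturbed diffusion sends every signal to zero.

**Example 2.2 (Fragile separation is cheap).** Label the edges of a surface by signs $\epsilon_e$. Take $d=2$ and let all maps from vertices to higher simplices vanish, so that functoriality is automatic. Write $\xi_e$ for the first coordinate of $x_e$. For a triangle $t$ with edges $a,b,c$, choose the maps into $t$ so that
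$$(\delta x)_t=(\epsilon_a\xi_a-\epsilon_b\xi_b,\ \epsilon_b\xi_b-\epsilon_c\xi_c).$$
A $1$-cochain is harmonic exactly when $\xi$ is a multiple of $\epsilon$. Almost every diffusion limit therefore separates the two classes, whatever the genus.

**Example 2.3 (Functoriality protects).** Let $X$ be a square divided into two triangles, with $d=k=1$. Choose nonzero vertex–edge maps with holonomy different from $1$ around each of the three cycles of the graph. Functoriality forces every map into a triangle to vanish, both for this sheaf and for all sheaves near it.

All maximal minors of the $5\times4$ matrix $\delta^0$ are nonzero, so $\mathcal H$ is a line spanned by a nowhere-zero cochain. Negating both maps into an edge changes the sign of that coordinate. Thus any two classes of edges are separated by an open set of sheaves, although $X$ is contractible.

**Remark 2.1 (Relation to Hume and Liò).** Example 2.3 uses a complex on which all vector bundles fail, by the proof of [10, Theorem 6.6]. The positive result [10, Theorem 6.8] rests on their Lemma 6.1, whose proof splits a prescribed subspace into a direct sum over simplices. The hyperplane to which it is applied has no such splitting, so we do not use that result.

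## 3 Stable Separation: Definitions and Tools

### 3.1 Stable Solutions

With $f$ channels, a diffusion limit is an element $x\in\mathcal H^f$. It gives each $k$-simplex a feature $x_\tau\in\mathbb R^{d\times f}$.

**Definition 3.1.** A **task** is a partition of $X_k$ into nonempty classes $A_1,\dots,A_\ell$, with $\ell\ge2$. We say that $x$ **separates** it if an affine hyperplane strictly separates the features of each class from the remaining features. A sheaf **solves** the task with $f$ channels if almost every $x\in\mathcal H^f$ separates it. It solves the task **stably** if all sheaves in a neighborhood of it in $\mathrm{Sh}_d(X)$ do so.

Solving a task is the notion of [2, 10]: separation in the limit for almost all initial conditions. The hyperplanes may depend on both the sheaf and the initial condition.

**Definition 3.2.** The **stable feature dimension** $\kappa_k(X)$ is the least product $df$ such that each two-class task is stably solved by some sheaf of width $d$ with $f$ channels. The **stable width** $w_k(X)$ is the least $d$ such that each task is stably solved by some sheaf of width $d$ with one channel.

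Three classes cannot be separated on a line, so $w_k\ge2$ whenever $m\ge3$.

**Definition 3.3.** A sheaf $F$ is **protected** if $\beta$ is constant near $F$ in $\mathrm{Sh}_d(X)$. We say that $B$ **splits along** $S\subset X_k$ if $B=(B\cap C_S)\oplus(B\cap C_{S^c})$. The sheaf is **linked** if this holds for no nonempty proper $S$.

The function $\beta$ is upper semicontinuous, and $\mathcal H$ varies continuously near a protected sheaf. Direct sums of linked sheaves are linked. We use two elementary tests.

**Lemma 3.1.** *Let $U\xrightarrow{a}V\xrightarrow{b}W$ be a continuous family of complexes of finite-dimensional spaces, exact at $V$ for one parameter value. Near that value the ranks of $a$ and $b$ are constant, so their kernels and images vary continuously.*

*Proof.* Neither rank can drop nearby, and their sum cannot exceed $\dim V$. ∎

**Lemma 3.2.** *Suppose $B$ splits along $S$. Let $\sigma<\rho$ have dimensions $k-1$ and $k+1$, with $F(\sigma\le\rho)\ne0$. Then $S$ contains both or neither of the two $k$-simplices between $\sigma$ and $\rho$.*

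*Proof.* For $a\in F(\sigma)$, the part of $\delta a$ supported on $S$ lies in $B$, so it is a cocycle. If $S$ contained exactly one of the two simplices, its coboundary at $\rho$ would be $\pm F(\sigma\le\rho)a$. ∎

### 3.2 Prescribing a Harmonic Cochain

A family $g=(g_\tau)\in GL_d(\mathbb R)^{X_k}$ changes bases in the $k$-stalks. The resulting **gauge transform** $gF$ has cocycles $gZ$ and coboundaries $gB$. Hence
$$x\in\mathcal H(gF)\iff g^{-1}x\in Z\ \text{ and }\ g^\top x\perp B. \tag{3.1}$$
If all $g_\tau$ are orthogonal, then $\mathcal H(gF)=g\mathcal H(F)$. Gauge transformations preserve $\beta$, protection and linkedness.

Call $F$ **flexible** if every nowhere-zero $k$-cochain is harmonic for some gauge transform of $F$.

**Theorem 3.1.** *A sheaf is flexible if it has a nowhere-zero harmonic cochain, or if it is linked and $\beta\ge1$.*

The reflection in the next lemma, and the logarithmic maximization that follows it, adapt arguments of Abrams and Kenyon [1] for harmonic functions on graphs.

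**Lemma 3.3.** *Let $h\in\mathcal H(F)$ have support $S$, and let $h(g)\in\mathcal H(gF)$ represent the cohomology class of $gh$. Then $h(g)$ is smooth in $g$. If $h(g)\in C_S$ for all $g$ near the identity, then $g\mapsto h(g)$ is a submersion into $C_S$ at the identity, and $B$ splits along $S$.*

*Proof.* Let $P$ be the orthogonal projection onto $B$. By (3.1), $h(g)=g(h+b)$, where $b\in B$ is the unique solution of $Pg^\top g(h+b)=0$. This is smooth in $g$. Differentiating along $g=1+ts$, with every $s_\tau$ symmetric, gives $\dot b=-2Psh$ and
$$\dot h=(1-2P)\,sh .$$
As $s$ varies, $sh$ runs through $C_S$. By hypothesis the reflection $1-2P$ therefore maps $C_S$ into itself, and hence onto itself. This gives the submersion. The symmetric operator $P$ preserves $C_S$, so it also preserves $C_{S^c}$, and $B$ splits. ∎

*Proof of Theorem 3.1.* Suppose $F$ is linked and $\beta\ge1$. Among all harmonic cochains of all gauge transforms, choose $h$ with largest support $S$, and replace $F$ by that transform. For $g$ near the identity, $h(g)$ is nonzero throughout $S$, so by maximality it lies in $C_S$. Lemma 3.3 gives $S=X_k$.

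In either case we now have a nowhere-zero harmonic cochain $h$. Let $u$ be nowhere zero. As $z$ runs through $h+B$, the vectors $(\langle h_\tau,z_\tau\rangle)_\tau$ form an affine subspace of $\mathbb R^m$. This subspace contains a positive vector and has constant coordinate sum $\|h\|^2$. Therefore
$$\sum_\tau\|u_\tau\|^2\log\langle h_\tau,z_\tau\rangle$$
attains a maximum at some $z$ for which all the pairings are positive. Its gradient there,
$$y_\tau=\frac{\|u_\tau\|^2}{\langle h_\tau,z_\tau\rangle}\,h_\tau ,$$
is orthogonal to $B$ and satisfies $\langle y_\tau,z_\tau\rangle=\|u_\tau\|^2$. Choose $g_\tau$ to send $z_\tau$ to $u_\tau$ and to map $y_\tau^\perp$ isomorphically onto $u_\tau^\perp$. Then $g^{-1}u=z$ and $g^\top u=y$, so $u\in\mathcal H(gF)$. ∎

### 3.3 From Protected Sheaves to Classifiers

**Theorem 3.2.** *Let $F$ be a protected, flexible sheaf of width $d$.*

1. *Each two-class task is stably solved by a gauge transform of $F$ with $\beta(F)$ channels. If $d\ge2$, so is each task.*
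2. *If $d=\beta(F)=1$ and $F\oplus F$ is protected, then $w_k\le2$.*
3. *If $d\ge m-1$, then $w_k\le d$.*

*Proof.* (1) Assign distinct unit vectors to the classes. The resulting cochain $u$ separates the task. Change gauge so that $u$ is harmonic. Every nearby sheaf has a harmonic cochain $u'$ close to $u$, which still separates. Almost every $\beta$-tuple $x$ of its harmonic cochains is a basis. Then $u'_\tau=x_\tau a$ for one vector $a$ and all $\tau$, so $x$ separates too.

(2) Change gauge so that $\mathcal H(F)$ consists of the constant cochains. The same then holds for $F\oplus F$. Rotate its stalks over $A_j$ by the angle $2\pi j/\ell$. Every nonzero harmonic cochain now places the classes at distinct points of a circle, so it separates. By continuity of $\mathcal H$ and compactness of its unit sphere, every nonzero harmonic cochain of a nearby sheaf separates.

(3) Change gauge so that some harmonic cochain has $m$ affinely independent values. Every nearby sheaf also has one. Affine independence is a Zariski-open condition, so it holds for almost all harmonic cochains, and it implies separation of every task. ∎

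## 4 How Expensive is Stability?

In Example 2.2 the harmonic space is large, but one coordinate is kept free of the surplus. We show that small gauge transformations spoil such arrangements.

Given a task, put $\epsilon_\tau=1$ on $A_1$ and $\epsilon_\tau=-1$ elsewhere. Write $D=df$. Call $x$ **entangled on** $T\subset X_k$ if the vectors $\epsilon_\tau(x_\tau,1)$, $\tau\in T$, span $\mathbb R^{D+1}$ and satisfy a linear relation with all coefficients positive. Entanglement is an open condition, and it prevents separation. So if $F$ stably solves the task, then
$$\text{no }x\in\mathcal H(gF)^f\text{ is entangled on any set, for }g\text{ near the identity.} \tag{4.1}$$

### 4.1 Any Number of Channels

**Theorem 4.1.** *Suppose a sheaf $F$ of width $d$ stably solves some task with $f$ channels. Then either $\beta(F)<d(df+1)$, or $m=df+1$ and every $k$-cochain is harmonic.*

*Proof.* Assume $\beta\ge d(D+1)$.

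*Step 1. (A triangular family)* The subspaces $K_\tau=\{h\in\mathcal H:h_\tau=0\}$ have codimension at most $d<\beta$ and zero intersection, so they are not all equal. Hence there are $\tau_0,\tau_1$ of opposite signs with $K_{\tau_0}\not\subset K_{\tau_1}$. Continuing greedily, we obtain distinct simplices $\tau_0,\dots,\tau_N$ and harmonic cochains $h^1,\dots,h^N$ such that
$$h^i_{\tau_i}\ne0,\qquad h^i_{\tau_j}=0\ \ (j<i),\qquad K_{\tau_0}\cap\dots\cap K_{\tau_N}=0 .$$
Since $\beta\le d(N+1)$, we have $N\ge D$. Write $\epsilon_i=\epsilon_{\tau_i}$.

*Step 2. ($N>D$ is impossible)* Choose an orthogonal $g$ near the identity and vectors $v_i\in\mathbb R^f$ so that any $D$ of the matrices
$$p_i=g_{\tau_i}h^i_{\tau_i}v_i^\top,\qquad 1\le i\le D+1,$$
are independent. They can be chosen one at a time, because the matrices $uv^\top$ with $u$ in a nonempty open cone do not lie in finitely many proper subspaces. Rescale the $v_i$ so that $\sum_i\epsilon_ip_i=0$, and put
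$$x=g\sum_{i=1}^{D+1}t^ih^iv_i^\top\in\mathcal H(gF)^f .$$
Then $x_{\tau_0}=0$, and $t^{-i}x_{\tau_i}\to p_i$ as $t\to\infty$. For large $t$ the features $x_{\tau_i}$ therefore span $\mathbb R^D$ and satisfy $\sum_i\lambda_it^{-i}\epsilon_ix_{\tau_i}=0$, with $\lambda_i\to1$.

The number $\sum_i\lambda_it^{-i}\epsilon_i$ has the sign of $\epsilon_1=-\epsilon_0$. Adding a positive multiple of $\epsilon_0(0,1)$ thus gives a positive relation among the vectors $\epsilon_i(x_{\tau_i},1)$. So $x$ is entangled, contrary to (4.1).

*Step 3. (The case $N=D$)* Now $\beta=d(D+1)$, and restriction to $T=\{\tau_0,\dots,\tau_D\}$ is an isomorphism $\mathcal H(gF)\to C_T$ for all $g$ near the identity. Fix such a $g$. The features of $x\in\mathcal H(gF)^f$ on $T$ can be chosen freely, and they determine each other feature $x_\sigma$ linearly.

We claim that if the features on $T$ lie in an affine hyperplane $\Pi\subset\mathbb R^D$, then so does $x_\sigma$. It suffices to check this on a nonempty open subset of $\Pi^T$. Take the configurations that affinely span $\Pi$ and whose unique affine relation has signs $\epsilon_i$. These exist because both signs occur in $T$.

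Suppose $x_\sigma\notin\Pi$ for such a configuration. The $D+2$ vectors $\epsilon_\tau(x_\tau,1)$, $\tau\in T\cup\{\sigma\}$, then span $\mathbb R^{D+1}$. Their unique relation is given by signed maximal minors, and it is positive on $T$ and zero at $\sigma$. Moving $x_{\tau_0}$ slightly to the appropriate side of $\Pi$ makes the coefficient at $\sigma$ positive and preserves the other signs. This contradicts (4.1), and proves the claim.

If all features on $T$ equal one point, the claim puts $x_\sigma$ in every hyperplane through that point. Hence every constant cochain $c$ is harmonic for $gF$. Fix $c\ne0$ and vary $g$. Both $g^{-1}c$ and $g^\top c$ fill neighborhoods of $c$, so (3.1) gives $Z=C^k$ and $B=0$. Thus $dm=\beta=d(D+1)$. ∎

A cochain supported on $S\subset X_k$ is harmonic as soon as it satisfies $d(|S^-|+|S^+|)$ linear equations. Therefore every sheaf of width $d$ has
$$\beta\ge d\,\big(|S|-|S^-|-|S^+|\big). \tag{4.2}$$

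**Corollary 4.1.** *Let $k\ge1$. If some task is stably solved at width $d$ with $f$ channels, then $df\ge|S|-|S^-|-|S^+|$ for every $S\subset X_k$. In particular, $df\ge-\chi$ when $k=1$ and $\dim X\le2$.*

*Proof.* In the first alternative of Theorem 4.1, use (4.2). In the second, $df=m-1$, and $S^-$ is nonempty whenever $S$ is. ∎

### 4.2 One Channel

The expressivity theorems of [10] use a single channel. There the obstruction is much stronger.

**Theorem 4.2.** *Suppose a sheaf $F$ of width $d$ stably solves the task $A_1,\dots,A_\ell$ with one channel. Then $\beta(F)\le d$ or $d\ge m-\max_i|A_i|$.*

*Proof.* Suppose both inequalities fail. Let $S$ be the union of the supports of the harmonic cochains. Among the gauge transforms that stably solve the task, pass to one with $|S|$ largest. Then $S$ is unchanged by gauge transformations near the identity.

The simplices outside $S$ all have feature $0$, so they belong to one class. Our assumption therefore gives $|S|\ge d+1$ and $m\ge d+2$.

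Let $\Lambda$ be the set of positive weights $\lambda\in\mathbb R^{X_k}$ with $\sum\lambda_\tau\epsilon_\tau=0$, and put $\mu_\lambda(x)=\sum\lambda_\tau\epsilon_\tau x_\tau\in\mathbb R^d$. Fix $\lambda\in\Lambda$. Since $\beta>d$, some nonzero $h\in\mathcal H$ has $\mu_\lambda(h)=0$.

*Step 1. (We may assume that $h$ has support $S$)* Otherwise there are $\sigma,\tau$ with $h_\sigma=0\ne h_\tau$. Consider the map
$$O(d)^{X_k}\times\Lambda\to\mathbb R^d,\qquad(g,\lambda')\mapsto\mu_{\lambda'}(gh).$$
At $(1,\lambda)$, rotating the stalk at $\tau$ produces every direction in $h_\tau^\perp$. Changing the weights at $\tau$ and $\sigma$ produces the direction $h_\tau$. So the map is a submersion there.

By the implicit function theorem, every $h'\in\mathcal H$ near $h$ satisfies $\mu_{\lambda'}(gh')=0$ for some $(g,\lambda')$ near $(1,\lambda)$. Choose $h'$ with support $S$, and replace $(F,\lambda,h)$ by $(gF,\lambda',gh')$.

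*Step 2. (Entanglement)* In the linear space $V=\{x\in C_S:\mu_\lambda(x)=0\}$, all but one of the values on $S$ are free. If $S=X_k$, there are at least $d+1$ free values. Otherwise there are at least $d$, and the value $0$ occurs outside $S$. In both cases the values of some $x\in V$ affinely span $\mathbb R^d$. Such $x$ are dense in $V$, and they are entangled on $X_k$.

By Lemma 3.3, every $x\in C_S$ near $h$ is harmonic for a gauge transform near $F$. This contradicts (4.1). ∎

## 5 How Powerful is Stable Sheaf Diffusion?

We now construct protected sheaves. The table collects the results. Its surfaces have at least two triangles, and up-connectedness is defined in Section 5.2.

| Complex | Order | $\kappa_k$ | $w_k$ | Reference |
|---|---|---|---|---|
| Connected graph with a cycle | $0$ | $\infty$ | $\infty$ | Example 2.1 |
| Surface, $\chi\ge-1$ | $1$ | $1$ | $2$ | Theorem 5.1 |
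| Surface, $\chi\le-2$ | $1$ | $-\chi$ | $m-1$ | Theorem 5.1 |
| Closed $n$-manifold, $n\ge3$ | $k<n/2$ | $1$ | $2$ | Theorem 5.2 |
| Contractible and up-connected | $k\ge2$ | $\le2$ | $2$ | Theorem 5.3 |

### 5.1 The Euler Characteristic Decides on Surfaces

**Theorem 5.1.** *Let $X$ be a closed surface, or a complex of dimension at most two with $b_2=0$ whose graph is $2$-connected and is not a cycle. Then*
$$\kappa_1(X)=\max(1,-\chi),\qquad w_1(X)=\begin{cases}2&\chi\ge-1,\\ m-1&\chi\le-2.\end{cases}$$
*No individual task is stably solvable with $df<\max(1,-\chi)$.*

The hypothesis covers every compact triangulated surface with at least two triangles. For instance, on a triangulated sea with two islands, one channel of width one stably solves every two-class edge task. With three islands, Theorem 4.2 forces the width to be at least the size of the smaller class.

The first lemma extends Example 2.3.

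**Lemma 5.1.** *Let $\dim X\le2$ and $T\subset X_2$. Suppose a sheaf $F$ of width $d$ satisfies:*

1. *$\delta^0$ is injective;*
2. *for each $t\in T$, the coboundary $C^0(\partial t;F)\to C^1(\partial t;F)$ is invertible;*
3. *the rows of $\delta^1$ belonging to triangles outside $T$ are independent.*

*Then $\beta(F)=d(|T|-\chi)$, and every direct sum of copies of $F$ is protected.*

*Proof.* The three conditions are open and pass to direct sums. By (2) and $\delta^1\delta^0=0$, the rows of $\delta^1$ belonging to $T$ vanish. So every sheaf satisfying the conditions has $\beta=d(|X_1|-|X_0|-|X_2|+|T|)$. ∎

The next lemma uses a classical phenomenon: generic monodromy on a punctured surface concentrates cohomology in degree one [3]. Its rank computation is the standard one for gain graphs [14].

**Lemma 5.2.** *Every $X$ as in Theorem 5.1 carries a linked sheaf of width one satisfying the conditions of Lemma 5.1, with $|T|=\max(\chi+1,0)$.*

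*Proof.* For a sheaf of width one with $\delta^0$ injective, let $r(S)$ be the rank of the rows of $\delta^0$ indexed by $S\subset X_1$. The sheaf is linked exactly when
$$r(S)+r(S^c)>|X_0|\qquad\text{for all nonempty proper }S. \tag{5.1}$$

A real $1$-cochain $\theta$ defines a sheaf $L_\theta$ as follows. Put $L_\theta(u\le uv)=e^{\theta(u,v)/2}$. If $\delta\theta(t)\ne0$, let all maps into the triangle $t$ vanish. Otherwise write $\theta(u,v)=\phi(v)-\phi(u)$ on $t$, with $\sum_{v\in t}\phi(v)=0$, and put
$$L_\theta(v\le t)=e^{-\phi(v)},\qquad L_\theta(uv\le t)=e^{-(\phi(u)+\phi(v))/2}.$$
This is functorial. A section satisfies $x_v=e^{\theta(u,v)}x_u$ along each edge. Call the values of $\theta$ on integral cycles its *periods*. A connected subgraph then has a line of sections if all its periods vanish, and no nonzero section otherwise.

*Case 1. ($X$ is not a torus)* The graph has $|X_1|\ge|X_0|+1$, so $\chi+1\le|X_2|$. Choose any $T$ of the stated size, and let $Y$ be $X$ with these open triangles removed. Then $\chi(Y)\le-1$, so $b_1(Y)\ge2$. A generic cocycle $\theta$ on $Y$ therefore has two nonzero periods with irrational ratio. In particular, (1) holds for $L_\theta$.

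A generic $\theta$ also has $\delta\theta(t)\ne0$ for every $t\in T$, which gives (2). Indeed, if $b_2(X)=0$, every real $2$-cochain is a coboundary. On the sphere, $|T|=3$ and the only condition on a coboundary is that its oriented sum vanishes. On the remaining closed orientable surfaces, $T$ is empty.

For (3), suppose first that $b_2(Y)=0$. Then the rows in question are independent for $\theta=0$, and remain so once $\theta$ is rescaled to be small.

Otherwise $Y=X$ is a closed orientable surface. A nonzero relation $y$ among the rows satisfies $|y_t|L_\theta(e\le t)=|y_{t'}|L_\theta(e\le t')$ whenever $t,t'$ share the edge $e$. Hence $y$ is nowhere zero, and $c_v=|y_t|L_\theta(v\le t)$ does not depend on the triangle $t\ni v$. Then $\theta(u,v)=\log c_u-\log c_v$ has no nonzero periods, a contradiction.

It remains to check (5.1). Let $r_0(S)$ be $|X_0|$ minus the number of components of the graph $(X_0,S)$. By our description of sections, $r(S)\ge r_0(S)$, with equality only if all periods in $S$ vanish. Since the graph is $2$-connected, $r_0(S)+r_0(S^c)\ge|X_0|$ [13, Chapter 4].

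If (5.1) failed, equality would hold throughout. The cycles in $S$ and those in $S^c$ would then generate a lattice of rank $|X_1|-|X_0|$ on which $\theta$ vanishes. This lattice has corank one among all cycles, so the periods would be rational multiples of one number. That contradicts the choice of $\theta$.

*Case 2. ($X$ is a torus)* The boundary of a single missing triangle has period zero, so we first make a cut. Let $\gamma$ be a shortest cycle that is nonzero in $H_1(X;\mathbb Z/2)$. It is simple, has no chord, and bounds no triangle. Cutting along it gives an annulus $A$ with boundary cycles $\gamma_-$ and $\gamma_+$. Fix a triangle $t$ and put $T=\{t\}$. An edge from $\gamma_-$ to $\gamma_+$ would be a chord, so we may assume that $t$ misses $\gamma_-$.

The simplices $\sigma$ of $X$ correspond bijectively to the simplices $\tilde\sigma$ of $A$ not contained in $\gamma_-$. A sheaf $L$ on $A$ gives a sheaf $\bar L$ on $X$: use $L(\tilde\sigma\le\tilde\tau)$ when $\tilde\sigma\le\tilde\tau$, and zero for the other face relations. This is functorial because, for $\sigma\le\tau\le\rho$, we have $\tilde\sigma\le\tilde\rho$ exactly when $\tilde\sigma\le\tilde\tau\le\tilde\rho$. The cochain complex of $\bar L$ is $C^\bullet(A,\gamma_-;L)$.

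For constant $L$ this complex is exact, so (1) and (3) hold. We check that $\bar L$ is also linked. Vertex links in $A$ are connected, so by Lemma 3.2 the edges at a vertex off $\gamma_-$ lie on one side of any splitting. Since $\gamma_-$ is a full subcomplex, every edge outside it has such a vertex, and these vertices span a deformation retract of the connected space $A\setminus\gamma_-$. Thus all edges lie on one side.

As $b_2(A)=0$, we may choose an arbitrarily small $\theta$ on $A$ with $\delta\theta$ supported exactly on $t$. Conditions (1), (3) and (5.1) are open and do not involve the maps into $t$, so they hold for $\bar L_\theta$. Condition (2) holds because $t$ misses $\gamma_-$ and $\partial t$ has nonzero period. ∎

*Proof of Theorem 5.1.* The sheaf $F$ of Lemma 5.2 has $\beta=\max(1,-\chi)$. Every $F^{\oplus d}$ is protected and linked, hence flexible. Theorem 3.2(1) gives $\kappa_1\le\max(1,-\chi)$, and Corollary 4.1 gives the matching lower bound for every task.

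If $\chi\ge-1$, Theorem 3.2(2) gives $w_1=2$. If $\chi\le-2$, Theorem 3.2(3) applied to $F^{\oplus(m-1)}$ gives $w_1\le m-1$. In this case (4.2) shows that every sheaf of width $d$ has $\beta\ge2d$. Theorem 4.2, applied to the task with singleton classes, gives $w_1\ge m-1$. ∎

### 5.2 Why Doesn't the Obstruction Extend to Higher Dimensions?

Simplices of dimension $k+2$ do not enter $\Delta^k$, but they can force relations among the rows of $\delta^k$. When there are enough of them, they protect a harmonic line.

**Theorem 5.2.** *Let $X$ be a closed manifold of dimension $n\ge\max(3,2k+1)$. Then $\kappa_k(X)=1$ and $w_k(X)=2$.*

Together with Theorem 5.1, this determines $\kappa_1$ and $w_1$ for every closed manifold of dimension at least two.

Call $X$ **up-connected** if it has a $(k+1)$-simplex and any two $k$-simplices are joined by a sequence in which consecutive terms are facets of a common simplex. Manifolds of dimension greater than $k$ are up-connected.

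The proof matches incident cells through a Hall condition, as does Meigniez [12]. The passage from cuts to partitions in part (2) below is due to Frank, Király and Kriesell [6].

**Lemma 5.3.** *Let $X$ be as in Theorem 5.2.*

1. *Every nonempty $S\subset X_{k+1}$ satisfies $|S|<|S^-|+|S^+|$.*
2. *For each partition of $X_k$ into $p\ge2$ parts, at least $p$ simplices of dimension $k+1$ have facets in different parts.*

*Proof.* Put $c=n-k\ge k+1$. Each $(k+1)$-simplex lies in at least $c$ simplices of dimension $k+2$.

(1) Counting incidences gives $c|S|\le(k+3)|S^+|$. This settles the case $c\ge k+3$, which includes $k=0$. So assume $k\ge1$ and $c\le k+2$.

If $c=2$, then $k=1$ and $n=3$, and the count reads $|S|\le2|S^+|$. In the link of each of their vertices, the triangles of $S$ form a simple planar graph, which has fewer than three times as many edges as vertices. Summing gives $3|S|<6|S^-|$. The two inequalities imply the claim.

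If $c\ge3$, we use the generic rigidity of triangulated $(c-1)$-spheres in $\mathbb R^c$ [7, 11]. It supplies a matrix with one row per edge and $c$ columns per vertex, nonzero only at incidences, whose kernel has dimension $\binom{c+1}2$. Any $s$ vertices of such a sphere therefore meet at least $cs-\binom{c+1}2$ edges. Apply this in the link of each member of $S^-$, to the vertices that correspond to $S$. Summing gives
$$c(k+2)|S|\le\binom{c+1}2|S^-|+\binom{k+3}2|S^+|.$$
The claim follows because $c+1<2(k+2)$ and $k+3\le2c$.

(2) Fix a part, and call a $(k+1)$-simplex *mixed* if it has facets both inside and outside that part. By up-connectedness there is a mixed simplex $\rho$. Each $(k+2)$-simplex $\pi>\rho$ has a second mixed facet, because its other facets pairwise share $k$-faces and together contain all $k$-faces of $\pi$. Different $\pi$ give different second facets. So each part has at least $c+1\ge k+2$ mixed simplices, while each simplex is mixed for at most $k+2$ parts. ∎

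*Proof of Theorem 5.2.* We use Rado's theorem in the following form [13, Section 11.2]. Let $(E_i)_{i\in I}$ be a finite family of subsets of a matroid with rank function $r$. The sets $J\subset I$ admitting distinct, independent representatives $e_i\in E_i$ form a matroid on $I$, of rank
$$\min_{S\subset I}\Big(r\big(\textstyle\bigcup_{i\in S}E_i\big)+|I\setminus S|\Big).$$

*Step 1. (A tree and a matching)* Take $I=X_{k+1}$. Use the direct sum of the graphic matroid of the complete graph on $X_k$ and the free matroid on $X_{k+2}$. Let $E_\rho$ consist of the pairs of facets of $\rho$ and the $(k+2)$-simplices containing $\rho$.

Divide $S\subset I$ into components $S_j$ under the relation of sharing a facet. The sets $S_j^-$ are pairwise disjoint, as are the sets $S_j^+$. By Lemma 5.3(1),
$$r\big(\textstyle\bigcup_{\rho\in S}E_\rho\big)=\sum_j\big(|S_j^-|-1+|S_j^+|\big)\ge|S| .$$
So each $\rho$ can choose a pair of facets or a coface, with the pairs forming a forest and the cofaces distinct.

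Now apply Rado's theorem to the pairs alone. By Lemma 5.3(2), the resulting matroid on $I$ has rank $m-1$. Extend the set of simplices that chose pairs to a basis $J$. The members of $J$ can then choose pairs forming a spanning tree on $X_k$. The other $(k+1)$-simplices keep their distinct cofaces.

*Step 2. (The sheaf)* Define $F$ of width one as follows. If $\rho\in J$ chose $\{\tau,\tau'\}$, set the two corresponding maps to $\pm1$ so that $(\delta x)_\rho=x_\tau-x_{\tau'}$. If $\rho\notin J$ chose $\pi$, put $F(\rho\le\pi)=1$. Let all other maps between distinct simplices vanish. No two of these nonzero maps compose, so $F$ is a sheaf.

Its harmonic space consists of the constants, so it is flexible. Both $\operatorname{im}\delta^k$ and $\ker\delta^{k+1}$ equal the space of cochains supported on $J$.

*Step 3. (Protection)* Let $F'$ be near $F^{\oplus d}$. By Lemma 3.1, its space $Z$ has dimension $d$ and is close to the constant cochains. So every nonzero cocycle is nowhere zero. For $k\ge1$, each column of $\delta^{k-1}$ is a cocycle supported on the cofaces of one $(k-1)$-simplex. It vanishes somewhere, so it is zero. Hence $B=0$ and $\beta(F')=d$. Parts (1) and (2) of Theorem 3.2 finish the proof. ∎

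### 5.3 Stable Diffusion is Expressive for Order $k\ge2$

In orders $k\ge2$, a protected class can be placed on a single simplex and then spread by a change of gauge.

**Theorem 5.3.** *Let $k\ge2$. Suppose that $X$ is up-connected with $b_{k+1}=0$, or that $X$ is a closed manifold of dimension $n\ge k+2$. Then each task is stably solved at width two with at most $2b_k+1$ channels. In particular, $w_k(X)=2$ if $b_k=0$.*

*Proof.* Fix a $k$-simplex $\tau=\{v_0,\dots,v_k\}$, with indices modulo $k+1$, and let $K$ be the subcomplex of its faces.

*Step 1. (The sheaf)* Define a sheaf $M$ of width one on $K$. For each $i$, let the map from $\tau\setminus\{v_i,v_{i+1}\}$ to $\tau\setminus\{v_i\}$ be $1$. Let all other maps between distinct simplices vanish. Since $k\ge2$, these $k+1$ sources are distinct and nonempty. Hence $H^{k-1}(K;M)=0$, and $H^k(K;M)$ is spanned by the unit vector $z\in M(\tau)$.

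Extend $M$ to a sheaf $G$ on $X$, using identity maps between simplices outside $K$ and zero maps from $K$ to the outside. Let $F=G\oplus\underline{\mathbb R}$. Its cochain complex is
$$C^\bullet(K;M)\oplus C^\bullet(X,K;\mathbb R)\oplus C^\bullet(X;\mathbb R),$$
so $\beta(F)=2b_k+1$.

*Step 2. (The class of $z$ persists)* There is a subcomplex $Y$ disjoint from $K$ with $H^{k+1}(X,Y;\mathbb R)=0$. If $b_{k+1}=0$, take $Y=\emptyset$. In the manifold case, take all simplices disjoint from $\tau$. Then $X\setminus Y$ deformation retracts onto $K$, and Poincaré duality gives $H^{k+1}(X,Y)\cong H_{n-k-1}(X\setminus Y)=0$.

Since $H^k(K;\mathbb R)=0$, the exact sequence of the triple also gives $H^{k+1}(X,Y\sqcup K;\mathbb R)=0$. Therefore $H^{k+1}(X,Y;F)=0$. By Lemma 3.1, every sheaf $F'$ near $F$ has a cocycle $z'$ close to $z$.

We also have $H^{k-1}(K;F)=0$, so the space of $k$-coboundaries on $K$ varies continuously. It does not contain $z|_K$ for $F$, so it does not contain $z'|_K$ for $F'$. Thus $1\le\beta(F')\le2b_k+1$ on an open neighborhood of $F$.

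*Step 3. (Conclusion)* All restriction maps of $F$ are nonzero. Shrink the neighborhood so that this remains true. By Lemma 3.2 and up-connectedness, every sheaf in it is linked. Choose one that minimizes $\beta$. By upper semicontinuity it is protected, and Theorems 3.1 and 3.2(1) apply. ∎

## 6 Conclusion

Functoriality allows an open set of sheaves to share a useful harmonic space, which is impossible for node features on a connected graph with a cycle. Equal stalk dimensions impose a competing constraint, because a surplus of $k$-simplices forces a surplus of harmonic cochains. For edge features on a surface, the two effects give the stable feature dimension $\max(1,-\chi)$. It is attained by adding channels to scalar stalks. When $\chi\le-2$, widening the stalks of a single channel instead requires a width proportional to the number of edges on balanced tasks.

These results concern the limit of linear, unnormalized diffusion. The lower bounds use only gauge transformations, so they also hold if errors may break functoriality. The protection arguments assume that the perturbed maps still form a sheaf, and we have not estimated how large the perturbations may be. A quantitative version would be useful for training. It also remains open whether the bound in Theorem 5.3 can be made independent of $b_k$ for closed manifolds with $k\ge n/2$.
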